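\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,booktabs,array}

\title{A Short Proof of the Regret Bound for\\ Balanced Historical Optimism}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For stochastic bandits with reward-dependent delays, Han (2026) bounds the regret of Balanced Historical Optimism (BHO) through the largest suboptimal-arm delay cutoff, even if optimal arms never report. We give a short, self-contained proof of that theorem in full. One inequality compares any two suboptimal decisions, and one change of variables sums it. This replaces the maturity threshold, optimism bins, gap bands and scale counts of the original analysis. The bound also improves. At unit eligibility width, its coefficients fall from 18473 and 9264 to 590 and 48. For width \(\theta\in(0,1]\), the factor \(\theta^{-2}\) disappears from the statistical term and becomes at most \(\theta^{-1}\log^2(e/\theta)\) in the delay term.
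\end{abstract}

\section{Introduction}
A clinic may hear of a relapse within days and of a recovery only months later, or never. The outcomes on file are then a biased sample, and the best treatment may be the one with the fewest reports.

Lancewicki et al.~(2021) give an elimination learner for such reward-dependent delays. Its bound involves a delay quantile of the optimal arm. Han (2026, Theorems 1--2) removes that quantile with BHO, which pulls the least-sampled arm among those within \(\theta\) confidence widths of the leading index. The difficulty is to pay for one delay rather than one per arm, although arms can lose and regain eligibility. Han's proof, the only one we know, sorts the decisions into many classes and confines each late class to a short time interval (Table 1).

Let \(c\in[0,1)\) and \(\alpha=1-c\), and let \(W_c\) be the largest weighted cutoff of a suboptimal arm (Section 3). For \(W_c\ge1\), we prove
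\[
R_T=O\Bigl(\sum_{i:\Delta_i>0}\frac{\log(eKT)}{\alpha^2\Delta_i}
+\frac{W_c}{\alpha\theta}\log^2\bigl(e\min\{W_c/\theta,T\}\bigr)\Bigr),
\]
with no delay term when \(W_c=0\) (Theorem 1). This implies every statement of Han's two theorems, including their numerical constants (Corollary 1). It also shows that their \(\theta^{-2}\) dependence is not optimal, a question left open in Han's App.~M.8.

Our proof treats all suboptimal decisions alike. Call the excess of the leading index over the optimal mean the \emph{optimism}. Given two decisions, we bound the later gap plus the later optimism by three terms: their confidence widths, the fall in optimism between them, and a delay cost inversely proportional to their distance (Lemma 2). We then compare the \(k\)th decision with the one near position \(k/(1+\theta/2)\). In the sum, the optimism on the left pays for all the falls on the right, and the delay costs form a harmonic series (Lemma 3).

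\begin{table}[t]
\caption{\textbf{Steps of the two proofs after concentration.} Lettered references are to Han's appendices; A treats unit width and M treats general widths.}
\begin{center}\small
\begin{tabular}{>{\raggedright\arraybackslash}p{0.22\textwidth}>{\raggedright\arraybackslash}p{0.42\textwidth}>{\raggedright\arraybackslash}p{0.26\textwidth}}
\toprule
\textbf{Task} & \textbf{Han (2026)} & \textbf{Section 4}\\
\midrule
Statistical term & Split into cold and mature selections (A.3, M.4) & Sum of widths\\
Recent pulls & Geometric count growth with an endpoint cap (A.3) & Harmonic sum\\
Sharing the delay across arms & Dyadic optimism scales with \(\lceil32/\theta\rceil\) bins each, and a second argument for dyadic gap bands (A.4--A.5, M.5--M.6) & One inequality, (7)\\
Summation & Case exhaustion, two residual classes and two scale counts (A.6, M.7) & Change of variables (10) and scalar bound (11)\\
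\bottomrule
\end{tabular}
\end{center}
\end{table}

\section{Model and Algorithm}
The model, learner and cutoffs are those of Han (2026).

\subsection{Rewards, Delays, and Regret}
The learner knows the number of arms \(K\ge2\) and the horizon \(T\ge1\). In round \(s\) it pulls one arm. A vector of reward--delay pairs \((Y_i,D_i)_{i\le K}\) is then drawn from a fixed law, independently of the past and of that choice. Here \(Y_i\in[0,1]\) and \(D_i\in\mathbb N_0\cup\{\infty\}\), and the law is otherwise arbitrary. If arm \(i\) was pulled, the report \((i,Y_i)\) arrives at the end of round \(s+D_i\), or never if \(D_i=\infty\). Nothing else is revealed.

Let \(\mu_i=\mathbb EY_i\), \(\mu^*=\max_i\mu_i\) and \(\Delta_i=\mu^*-\mu_i\). We assume that \(\mathcal I=\{i:\Delta_i>0\}\) is nonempty, since otherwise there is no regret. If \(m_i(t)\) counts the pulls of arm \(i\) in the first \(t\) rounds, the pseudo-regret and its expectation are
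\[
\Psi_T=\sum_{i\in\mathcal I}\Delta_im_i(T)\le T,\qquad R_T=\mathbb E\Psi_T.
\]

\subsection{The Learner}
BHO has one parameter, the eligibility width \(\theta\in(0,1]\). Its confidence widths are
\[
\beta_i(t)=\sqrt{\frac{\ell}{2m_i(t)}},\qquad \ell=\log(4KT/\delta),\qquad \delta=(T+1)^{-2}.
\]
Let \(u_i^+(t)\) be the average reward of arm \(i\)'s \(m_i(t)\) pulls, where every reward still unreported at the end of round \(t\) counts as one. While \(m_i(t)=0\), set \(\beta_i(t)=\infty\) and \(H_i(t)=1\). Afterwards the index is
\begin{equation}
H_i(t)=\min\{H_i(t-1),\,u_i^+(t)+\beta_i(t)\}.
\tag{1}
\end{equation}
The leading index and the eligible set are
\begin{equation}
M(t)=\max_iH_i(t),\qquad \mathcal C_\theta(t)=\{i:H_i(t)+\theta\beta_i(t)\ge M(t)\}.
\tag{2}
\end{equation}
At each time \(t=0,\ldots,T-1\), BHO selects for round \(t+1\) an arm of \(\mathcal C_\theta(t)\) with the smallest count \(m_i(t)\). Han breaks ties by larger index and then smaller label; our proof allows any tie rule. Each of \(\beta_i\), \(H_i\) and \(M\) is nonincreasing in \(t\).

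\section{Guarantees for Every Eligibility Width}
Fix \(c\in[0,1)\) and \(\alpha=1-c\). With \(b_i(h)=\mathbb E[(1-Y_i)\mathbf1\{D_i>h\}]\) and \(\min\varnothing=\infty\), the largest ordinary and weighted cutoffs are
\[
\begin{aligned}
D_c&=\max_{i\in\mathcal I}\min\{h\in\mathbb N_0:\Pr(D_i>h)\le c\Delta_i\},\\
W_c&=\max_{i\in\mathcal I}\min\{h\in\mathbb N_0:b_i(h)\le c\Delta_i\}\le D_c.
\end{aligned}
\]
Neither depends on the delays of an optimal arm. Write \(L=\log(eKT)\) and \(S_T=L\sum_{i\in\mathcal I}\Delta_i^{-1}\). For \(d\in[1,\infty]\), let \(\Phi_T(d)=d\log^2(e\min\{d,T\})\), and let \(\Phi_T(0)=0\).

\medskip\noindent
\textbf{Theorem 1 (the width only rescales the cutoff).} For every \(\theta\in(0,1]\) and \(c\in[0,1)\), BHO satisfies
\begin{equation}
R_T\le\min\left\{T,\ \frac{590S_T}{\alpha^2}+\frac{48\Phi_T(W_c/\theta)}{\alpha}\right\}.
\tag{3}
\end{equation}
With probability at least \(1-\delta\), the right side also bounds \(\Psi_T\). Both statements remain true when the right side is replaced by its infimum over \(c\).

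\medskip\noindent
\textbf{Corollary 1 (Han's Theorems 1--2).} Let \(D\) denote either \(D_c\) or \(W_c\). All statements of Theorem 1 hold with the right side of (3) replaced by
\begin{equation}
\min\left\{T,\ \frac{18473S_T}{\alpha^2\theta^2}+\frac{C_\theta\Phi_T(D)}{\alpha}\right\},
\qquad C_\theta=3\left(\frac{96\lceil32/\theta\rceil}{\theta}+16\right).
\tag{4}
\end{equation}
At unit width, \(C_1=9264\).

\medskip\noindent
\textbf{Proof.} For \(x\ge1\), we have \(\log(ex/\theta)\le\log(ex)\log(e/\theta)\). Also \(\log(e/\theta)=1+2\log\theta^{-1/2}\le2\theta^{-1/2}\). Since \(\Phi_T\) is nondecreasing,
\[
\Phi_T(W_c/\theta)\le\theta^{-1}\log^2(e/\theta)\,\Phi_T(W_c)\le4\theta^{-2}\Phi_T(D).
\]
As \(C_\theta\ge9216/\theta^2\), the bound (3) is at most (4) for every \(c\). \(\square\)

\medskip
Appendix A shows that the method also recovers Han's single-logarithm refinement for comparable gaps.

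\section{One Comparison per Decision}
This section proves Theorem 1. We may assume that \(W=W_c\) is finite, since otherwise (3) equals \(T\). Put \(\gamma_i=\alpha\Delta_i\) and \(d=W/\theta\). Let \(B_i(t)\) count the \emph{recent} pulls of arm \(i\), meaning those in rounds \(s\) with \(t-W<s\le t\).

\subsection{Index Bounds}
We use Hoeffding's (1963) inequality. For an average of \(m\) iid variables in \([0,1]\), a deviation from the mean by more than \(\varepsilon\) in a given direction has probability at most \(e^{-2m\varepsilon^2}\).

\medskip\noindent
\textbf{Lemma 1 (index bounds).} On an event \(E\) of probability at least \(1-\delta\), every \(t\le T\) satisfies \(M(t)\ge\mu^*\) and
\begin{equation}
H_i(t)\le\mu^*-\gamma_i+2\beta_i(t)+\frac{B_i(t)}{m_i(t)}
\qquad(i\in\mathcal I,\ m_i(t)\ge1).
\tag{5}
\end{equation}

\noindent
\textbf{Proof.} Each round's draw is independent of the past and of the action. We may therefore generate the successive pulls of arm \(i\) from an iid sequence \((Y_{i,m},D_{i,m})_{m\ge1}\). For \(i\in\mathcal I\), let \(X_{i,m}\) equal \(Y_{i,m}\) if \(D_{i,m}\le W\), and one otherwise. Its mean is \(\mu_i+b_i(W)\le\mu_i+c\Delta_i=\mu^*-\gamma_i\), because \(b_i\) is nonincreasing. Fix an optimal arm \(*\), and let \(E\) be the event that, for all \(1\le m\le T\) and \(i\in\mathcal I\),
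\[
\frac1m\sum_{q\le m}Y_{*,q}\ge\mu^*-\sqrt{\frac\ell{2m}},
\qquad
\frac1m\sum_{q\le m}X_{i,q}\le\mu^*-\gamma_i+\sqrt{\frac\ell{2m}}.
\]
A union bound gives \(\Pr(E^c)\le KTe^{-\ell}\le\delta\).

Counting an unreported reward as one cannot lower an average. On \(E\), (1) thus gives \(M(t)\ge H_*(t)\ge\mu^*\). Now take \(i\in\mathcal I\). If its \(q\)th pull is not recent at time \(t\), then it has reported or has delay above \(W\). Either way it contributes at most \(X_{i,q}\) to \(m_i(t)u_i^+(t)\). A recent pull contributes at most \(1\le X_{i,q}+1\). Averaging and using (1) gives (5). \(\square\)

\subsection{Comparing Two Decisions}
Fix a trajectory in \(E\). An unpulled arm is eligible and has the smallest count, so the first \(\min\{K,T\}\) decisions select distinct arms. List the times \(t\ge K\) at which BHO selects a suboptimal arm as \(t_1<\dots<t_n\). All counts are positive at these times. If \(n=0\), then \(\Psi_T\le\sum_i\Delta_i\le S_T\), so assume \(n\ge1\).

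Let \(i_k\) be the arm selected at time \(t_k\). Denote its width and the optimism at that time by
\begin{equation}
\sigma_k=\beta_{i_k}(t_k),\qquad v_k=M(t_k)-\mu^*.
\tag{6}
\end{equation}
Then \(v_1\ge\dots\ge v_n\ge0\). Set \(\lambda=1+\theta/2\).

\medskip\noindent
\textbf{Lemma 2 (two decisions).} For all \(1\le j\le k\le n\),
\begin{equation}
\gamma_{i_k}\le\frac2\theta(v_j-\lambda v_k)+2(\sigma_j+\lambda\sigma_k)+\frac{W\log(en)}{k-j+1}.
\tag{7}
\end{equation}

\noindent
\textbf{Proof.} Write \(i=i_k\). This arm is eligible at \(t_k\), and its index never increases. Hence
\begin{equation}
H_i(t_r)\ge\mu^*+v_k-\theta\sigma_k\qquad(j\le r\le k).
\tag{8}
\end{equation}

First, we bound its width at the earlier time \(t_j\). If \(i\) is eligible then, its count is at least that of the selected arm, so \(\beta_i(t_j)\le\sigma_j\). If not, (2) and (8) give \(\theta\beta_i(t_j)<M(t_j)-H_i(t_j)\le v_j-v_k+\theta\sigma_k\). In both cases,
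\begin{equation}
\beta_i(t_j)\le\sigma_j+\sigma_k+(v_j-v_k)/\theta.
\tag{9}
\end{equation}

Second, we bound its recent pulls. The \(q\)th pull of arm \(i\) is recent at no more than \(W\) times \(t\), and \(m_i(t)\ge q\) at each of them. Every selection of \(i\) except the first is listed, including the one at \(t_k\), so \(m_i(t_k)\le n\). Therefore
\[
\sum_{r=j}^k\frac{B_i(t_r)}{m_i(t_r)}\le\sum_{q=1}^n\frac Wq\le W\log(en).
\]

Now combine (5) and (8) at each \(t_r\), use \(\beta_i(t_r)\le\beta_i(t_j)\), and average over \(r=j,\ldots,k\):
\[
\gamma_i+v_k\le\theta\sigma_k+2\beta_i(t_j)+\frac{W\log(en)}{k-j+1}.
\]
Substituting (9) gives (7). \(\square\)

\subsection{Summing the Comparisons}
\textbf{Lemma 3 (optimism cancels).} We have
\[
\sum_{k=1}^n\gamma_{i_k}\le6\sum_{k=1}^n\sigma_k+3d\log^2(en).
\]

\noindent
\textbf{Proof.} Apply (7) with \(k=\lceil x\rceil\) and \(j=\lceil x/\lambda\rceil\), and integrate over \(x\in(0,n]\). Every nonnegative sequence \(f_1,\ldots,f_n\) satisfies
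\begin{equation}
\int_0^nf_{\lceil x\rceil}\,dx=\sum_kf_k,
\qquad
\int_0^nf_{\lceil x/\lambda\rceil}\,dx=\lambda\int_0^{n/\lambda}f_{\lceil y\rceil}\,dy\le\lambda\sum_kf_k.
\tag{10}
\end{equation}
The first term on the right of (7) thus has integral at most zero. The second has integral at most \(4\lambda\sum_k\sigma_k\le6\sum_k\sigma_k\). In the third, \(k-j+1\) is at least one and at least \(x-x/\lambda\ge\theta x/3\). Its integral is therefore at most
\[
\frac{3W\log(en)}\theta\int_0^n\frac{dx}{\max\{1,x\}}=3d\log^2(en).\qquad\square
\]

\subsection{From Widths to Regret}
\textbf{Proof of Theorem 1.} We first remove \(n\) from the logarithm:
\begin{equation}
d\log^2(en)\le8\Phi_T(d)+3\sqrt n.
\tag{11}
\end{equation}
This is immediate if \(d=0\) or \(d\ge T\), since \(n\le T\). Otherwise \(1\le d<T\). Put \(z=(n/(ed^2))^{1/4}\), so that
\[
0<\log(en)=2\log(ed)+4\log z\le2\log(ed)+4z/e.
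\]
Squaring and using \((a+b)^2\le2a^2+2b^2\) gives (11), because \(32dz^2/e^2=32e^{-5/2}\sqrt n\le3\sqrt n\).

Let \(p_i\) count the listed selections of arm \(i\in\mathcal I\). They occur at counts \(1,\ldots,p_i\), so \(\sum_k\sigma_k\le\sum_i\sqrt{2\ell p_i}\). Also \(\sqrt n\le\sum_i\sqrt{p_i}\), and \(6\sqrt{2\ell}+9\le14\sqrt\ell\) because \(\ell\ge\log32>3\). Lemma 3, (11) and the arithmetic--geometric mean inequality yield
\[
\sum_{i\in\mathcal I}\gamma_ip_i
\le14\sum_{i\in\mathcal I}\sqrt{\ell p_i}+24\Phi_T(d)
\le\sum_{i\in\mathcal I}\Bigl(\frac{\gamma_ip_i}2+\frac{98\ell}{\gamma_i}\Bigr)+24\Phi_T(d).
\]
Move the terms \(\gamma_ip_i/2\) to the left and multiply by \(2/\alpha\). Since \(m_i(T)\le p_i+1\) and \(\ell\le\log(16KT^3)\le3L\), on \(E\) we obtain
\begin{equation}
\Psi_T\le\sum_{i\in\mathcal I}\Bigl(\Delta_i+\frac{196\ell}{\alpha^2\Delta_i}\Bigr)+\frac{48\Phi_T(d)}\alpha
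\le\frac{589S_T}{\alpha^2}+\frac{48\Phi_T(d)}\alpha.
\tag{12}
\end{equation}
The complement of \(E\) adds at most \(\delta T\le1\le S_T\) to the expectation. Together with \(\Psi_T\le T\), this proves both bounds at a fixed \(c\).

Finally, let \(F\) be the infimum over \(c\) of the right side of (3). The law of \(\Psi_T\) does not depend on \(c\). Hence \(R_T\le F\), and \(\Pr(\Psi_T>x)\le\delta\) for every \(x>F\). Letting \(x\downarrow F\) gives \(\Pr(\Psi_T>F)\le\delta\). \(\square\)

\section{Related Work}
Lancewicki et al.~(2021) introduce the protocol and the estimator that counts missing rewards as one. BHO, the weighted cutoffs and Corollary 1 are due to Han (2026). Lemma 1 is Han's completion bound, Eq.~(12) there, with two concentration estimates merged into one. Han also observes that monotone indices and count priority constrain the earlier count of an arm selected later. He uses this for a count floor within each bin or band (Apps.~A.4--A.5), and (9) states the same idea for an arbitrary pair of decisions. The limit over \(c\) follows his App.~A.7. Our contribution is the pairwise inequality (7) and its summation by (10), which make the classification of decisions unnecessary.

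The remaining devices are standard. Logarithmic sums over outstanding feedback appear in delayed generalized linear bandits (Howson et al., 2022) and delayed convex optimization (Ryabchenko et al., 2026, Fact C.4). Absorbing square roots of pull counts into the regret is the self-bounding step familiar from Zimmert and Seldin (2021). Lattimore and Szepesv\'ari (2020, Section 4.6) describe the representation of a bandit by one iid sequence per arm.

\section{Conclusion and Limitations}
BHO's guarantee follows from Hoeffding's inequality, a comparison of two decisions and a change of variables. The same argument covers all widths \(\theta\in(0,1]\), both kinds of cutoff, and both the expected and high-probability bounds.

The squared logarithm remains. One factor comes from a harmonic sum over an arm's pulls, and the other from a harmonic sum over decisions. We do not determine whether both are necessary, or whether the dependence of (3) on \(\theta\) is optimal. Han's lower bounds and other learners are outside the scope of this paper.

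\section*{References}
\begingroup
\setlength{\parindent}{0pt}\setlength{\parskip}{4pt}

Han, Z. (2026). Regret without optimal-arm feedback under reward-dependent delays. arXiv:2611.11494.

Hoeffding, W. (1963). Probability inequalities for sums of bounded random variables. \emph{Journal of the American Statistical Association}, \textbf{58}(301), 13--30.

Howson, B., Pike-Burke, C., and Filippi, S. (2022). Delayed feedback in generalised linear bandits revisited. arXiv:2207.10786.

Lancewicki, T., Segal, S., Koren, T., and Mansour, Y. (2021). Stochastic multi-armed bandits with unrestricted delay distributions. \emph{Proceedings of the 38th International Conference on Machine Learning}, PMLR \textbf{139}, 5969--5978. arXiv:2106.02436.

Lattimore, T., and Szepesv\'ari, C. (2020). \emph{Bandit Algorithms}. Cambridge University Press.

Ryabchenko, A., Attias, I., and Roy, D. M. (2026). A reduction from delayed to immediate feedback for online convex optimization with improved guarantees. arXiv:2602.02634.

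Zimmert, J., and Seldin, Y. (2021). Tsallis-INF: An optimal algorithm for stochastic and adversarial bandits. \emph{Journal of Machine Learning Research}, \textbf{22}(28), 1--49.
\par\endgroup

\appendix
\section*{Appendix A. Comparable Gaps}
This appendix is not used in the proof of Theorem 1. Han's Corollary 1 saves one logarithm for comparable gaps by a finer summation over bins. Here a weight in the integral (10) has the same effect. Let \(\chi=\max_{i\in\mathcal I}\Delta_i/\min_{i\in\mathcal I}\Delta_i\). Put \(\Xi_T(d)=d\log(e\min\{d,T\})\) for \(d\in[1,\infty]\), and \(\Xi_T(0)=0\).

\medskip\noindent
\textbf{Proposition A.1 (one cutoff logarithm).} The quantity
\[
\min\left\{T,\ \frac{1730S_T}{\alpha^2}+\frac{96\log(e\chi)\,\Xi_T(W_c/\theta)}{\alpha}\right\}
\]
bounds \(R_T\), and it bounds \(\Psi_T\) with probability at least \(1-\delta\).

\medskip
At unit width, Han's corresponding coefficients are \(18473\) and \(6160+3088\lceil\log_2\chi\rceil\).

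\medskip\noindent
\textbf{Proof.} Keep the notation of Section 4. If \(\chi\ge d\), then \(\Phi_T(d)\le\log(e\chi)\Xi_T(d)\) and Theorem 1 suffices. Assume \(\chi<d\), and work on \(E\) with \(n\ge1\). Set
\[
G=\sum_k\gamma_{i_k},\qquad \kappa=1+\theta/5,\qquad \omega(x)=\min\{1,\chi x/n\}.
\]
Since \(\omega(\kappa y)\le\kappa\omega(y)\) and \(\kappa^2\le\lambda\), every nonnegative sequence \(f\) satisfies
\[
\int_0^n\omega(x)f_{\lceil x/\kappa\rceil}\,dx\le\lambda\int_0^n\omega(x)f_{\lceil x\rceil}\,dx.
\]
Apply (7) with \(k=\lceil x\rceil\) and \(j=\lceil x/\kappa\rceil\), multiply by \(\omega(x)\), and integrate. The optimism term again has integral at most zero. We have \(k-j+1\ge\theta x/6\) and \(\int_0^n\omega(x)\,dx/x=\log(e\chi)\). Hence
\[
\int_0^n\omega(x)\gamma_{i_{\lceil x\rceil}}\,dx\le6\sum_k\sigma_k+6d\log(e\chi)\log(en).
\]
The left side is at least \(G/2\). Indeed, \(\int_0^n(1-\omega(x))\,dx=n/(2\chi)\), so the weight removes at most \(n\min_{i\in\mathcal I}\gamma_i/2\le G/2\).

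In place of (11), we use
\[
d\log(e\chi)\log(en)\le4\log(e\chi)\Xi_T(d)+\sqrt n.
\]
This is immediate for \(d\ge T\). For \(d<T\), it follows from \(d\log(e\chi)\le d\chi\le d^2\) and
\[
\log(en)=1+4\log d+2\log(\sqrt n/d^2)\le4\log(ed)+\sqrt n/d^2.
\]
Since \(12\sqrt{2\ell}+12\le24\sqrt\ell\), the estimates of Section 4.4 give
\[
G\le24\sum_{i\in\mathcal I}\sqrt{\ell p_i}+48\log(e\chi)\Xi_T(d)
\le\frac G2+\sum_{i\in\mathcal I}\frac{288\ell}{\gamma_i}+48\log(e\chi)\Xi_T(d).
\]
Rearranging as in (12) and adding the failure cost gives the coefficients \(3\cdot576+2=1730\) and \(96\). \(\square\)

\end{document}
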